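# Unknown Types: One Count Identifies a Reduced Poisson BLOG Model of Finite Expected Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Explaining data sometimes means positing a sort of thing that nobody has observed. A learner that does this needs some assurance that the data can tell a correct posit from a wrong one. If quite different inventories of hidden things always fit equally well, then discovering a new type of object is not a well-posed task.

The BLOG language of Milch et al. [2007] makes the question precise. A BLOG model declares types and builds a world by *number statements*. Each statement lets a tuple of existing objects generate a random number of new ones, and *origin functions* record the generating tuple. Milch et al. name as their ultimate goal a learner that proposes attributes, relations and types of its own. We ask what such a learner could recover in principle.

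We answer this for *Poisson models*. In these models the numbers of generated objects are Poisson, attributes take finitely many values, and the expected size of the world is finite. Rates and attribute distributions may depend on the attributes of the generating objects. Equality tests between objects and object-valued random functions are excluded. The number of hidden types, their depth and the number of origin functions in a statement are arbitrary, and recursion is allowed.

Suppose the observer sees only *how many* visible objects there are. Some things clearly cannot be recovered: types that never occur, types that have no influence on the count, and divisions among types that act identically. A model with none of these is *reduced*. Our main theorem says that these are the only obstacles. **The distribution of the one observed count determines a reduced Poisson model up to renaming: its hidden types, the origins of each number statement, and every rate.** This holds at all parameter values and against competing Poisson models of any size.

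The difficulty lies in statements with several origin functions, which are BLOG's way of generating relations. They make rates nonlinear in the hidden counts. Descendants of different objects are no longer independent, and the moment generating function of the count can diverge at every positive argument. Our proof is arithmetic: we reduce the moments modulo large primes and extract the model from the resulting congruences.

Section 2 gives three examples. Section 3 defines the models and states the theorem, which Sections 4 and 5 prove. Section 6 draws two consequences. Deciding whether two Poisson models with rational rates give the same distribution of counts is exactly as hard as graph isomorphism. Also, one algorithm, with no claim to efficiency, learns every reduced Poisson model from independent observations of its visible count.

## 2 Examples

**Example 1.** A field has unknown numbers of researchers and topics. Each researcher writes on each topic at some rate, publications inspire sequels, and publications are cited. We are told only the total number of citations.

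```
type Researcher; type Topic; type Publication; type Citation;

origin Researcher Author(Publication);
origin Topic Subject(Publication);
origin Publication Precursor(Publication);
origin Publication Target(Citation);

#Researcher ~ Poisson[5]();
#Topic ~ Poisson[3]();
#Publication(Author = r, Subject = t) ~ Poisson[0.2]();
#Publication(Precursor = p) ~ Poisson[0.4]();
#Citation(Target = p) ~ Poisson[2]();
```

Our theorem implies that every reduced Poisson model with the same distribution of this total has exactly three hidden types. Two are generated from nothing, the third is generated by pairs of those and by itself, and the five rates are the ones shown.

**Example 2.** The numbers of jets and gliders are Poisson with means 2 and 3. Each produces a Poisson(1) number of radar blips, and we count the blips. A single type of aircraft with mean 5 gives the same distribution, so the first model is not reduced.

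**Example 3.** Let $G$ be a simple graph with at least one vertex. For each vertex there is a hidden type with a Poisson(1) number $N_i$ of objects. Pairs of objects generate visible signals, so that the number of signals is Poisson with mean

$$\sum_i N_i^2+\sum_{\{i,j\}\in G}N_iN_j .$$

All rates equal 1, so a theorem about generic parameters would say nothing here. We will see that the distribution of the number of signals determines $G$ up to isomorphism.

## 3 Syntax and Semantics: Poisson Models

### 3.1 Kinds and rate polynomials

A *kind* is a type together with values for its attributes. Independently colouring a Poisson number of objects yields independent Poisson numbers of each colour. We can therefore write the number statements directly for kinds. Whether two kinds are called separate types, or one type with an attribute, is only notation.

**Definition 1.** A *Poisson model* has kinds $1,\dots,m$, *rate polynomials* $p_1,\dots,p_m$ and *observation polynomials* $Y=(Y_1,\dots,Y_\nu)$. These lie in $\mathbb R[x]=\mathbb R[x_1,\dots,x_m]$ and have nonnegative coefficients.

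A term $\lambda x_{i_1}\cdots x_{i_k}$ of $p_j$, with $k\ge0$, is a number statement. For every ordered tuple of existing objects of kinds $i_1,\dots,i_k$, repetitions allowed, it adds an independent Poisson($\lambda$) number of objects of kind $j$. Generation starts from the empty world. We write $N_j$ for the total number of objects of kind $j$ and require $\mathbb E\sum_jN_j<\infty$. The observer sees $Y(N)$.

Example 1 has $p=(5,\ 3,\ 0.2x_1x_2+0.4x_3,\ 2x_3)$ and $Y=x_4$. We say that a model *observes counts* if each $Y_k$ is a sum of distinct variables. Two models are *isomorphic* if renaming kinds makes their polynomials equal.

Let $N^{(t)}$ be the vector of counts after $t$ rounds of generation. Given the past, the next increments are independent, with

$$N_j^{(t+1)}-N_j^{(t)}\sim\text{Poisson}\big(p_j(N^{(t)})-p_j(N^{(t-1)})\big). \tag{1}$$

The subtracted term is omitted when $t=0$.

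### 3.2 Reduced models

Draw an edge $i\to j$ when $x_i$ occurs in $p_j$. This is the symbol graph of Milch et al., restricted to kinds.

**Definition 2.** A *lumping* is a partition of the kinds such that each $Y_k$, and each class total $\sum_{j\in C}p_j$, is a polynomial in the class sums of the variables. Equivalently, these polynomials are killed by $\partial_i-\partial_j$ whenever $i$ and $j$ share a class. A model is *reduced* if:

1. every kind occurs with positive probability;
2. every kind has a path, possibly empty, to a variable occurring in $Y$;
3. the only lumping is the partition into singletons.

Kinds violating condition 1 or 2 can be deleted. By (1), the classes of a lumping can be merged into single kinds. Neither operation changes the law of $Y(N)$, so every model can be brought to a reduced form.

**Theorem 3.** *Let $M_1,\dots,M_n$ be pairwise non-isomorphic reduced Poisson models with the same number of observation polynomials. If real numbers $a_i$ satisfy*

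$$\sum_i a_i\,\mathbb E_{M_i}f(Y(N))=0$$

*for every polynomial $f$, then all $a_i$ are zero.*

All these moments are finite, by Lemma 6 below.

**Corollary 4.**

*(a) Two Poisson models give the same law of the observation, or just the same moments, if and only if their reduced forms are isomorphic.*

*(b) A finite mixture of pairwise non-isomorphic reduced Poisson models, with positive weights, is determined by the law of the observation.*

*(c) Among polynomials $q$ with nonnegative coefficients whose first partial derivatives are nonzero and distinct, and vectors $N$ of independent Poisson variables with positive means, the law of $q(N)$ determines $q$ and the means, up to a permutation of the variables.*

Part (c) is the case of (a) in which every $p_j$ is constant.

### 3.3 Moments

Until Section 6, all models are reduced. Order the strongly connected components of the graph topologically.

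**Lemma 5.** *For $j$ in a component $B$ we have $p_j=\sum_{i\in B}A_{ji}x_i+r_j$, where $r_j$ involves only earlier components. The block-diagonal matrix $A$ has spectral radius less than 1.*

*Proof.* Suppose a monomial of $p_j$ has degree at least two and contains $x_i$ with $i\in B$. Choose a cycle through the edge $i\to j$. For any $K$, there is a finite stock of potential objects, closed under origins and containing $K$ objects of each kind, that exists with positive probability. With positive probability it also generates one further object of kind $j$.

Follow the descendants of that object around the cycle, filling all other origin slots from the stock. They form a Galton–Watson process with mean at least $cK$ per turn, where $c>0$ does not depend on $K$. For large $K$ it survives with positive probability, contradicting finite expected size.

Finally, the column sums of $\sum_kA^k$ are expected family sizes within a component, so they are finite. ∎

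Let $E_wh$ be the expectation of $h(N)$ when each $p_j$ is replaced by $w_jp_j$, and put $E=E_{\mathbf 1}$. Define

$$\Delta(w)=\det(I-\operatorname{diag}(w)A),\qquad \Lambda(w)=\prod_jw_j^{x_j}e^{-(w_j-1)p_j(x)} .$$

For some $\varepsilon>0$, the matrix $\operatorname{diag}(w)A$ has spectral radius less than 1 throughout $[0,1+\varepsilon]^m$.

**Lemma 6.** *Let $h\in\mathbb R[x]$.*

*(a) On $[0,1+\varepsilon]^m$, $E_wh$ is an integer polynomial in $w$, $1/\Delta(w)$ and the coefficients of $p$ and $h$. Also $E_0h=h(0)$.*

*(b) $E[h\Lambda(w)]=E_wh$ as formal power series in $w-\mathbf1$.*

*Proof.* (a) Given the earlier components, a component $B$ consists of independent subcritical families, with Poisson($w_jr_j$) founders of kind $j$. The moment generating functions of the family counts are finite near zero and satisfy

$$G_i(\theta)=\exp\Big(\theta_i+\sum_{j\in B}w_jA_{ji}(G_j(\theta)-1)\Big).$$

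Differentiate at zero. The derivatives of each order solve a linear system whose determinant is a factor of $\Delta(w)$. Its right side is an integer polynomial in the $w_jA_{ji}$ and the lower derivatives. The conditional generating function for all of $B$ is $\exp\sum_jw_jr_j(G_j-1)$. Now integrate out the components from last to first. At $w=0$ the world is empty.

(b) The likelihood ratio of a finite world with counts $x$ is $\Lambda(w)$, so the identity holds numerically near $\mathbf 1$. Each derivative of $\Lambda$ in $w$ is $\Lambda$ times a polynomial in $x$ and the $1/w_j$. By (a), its product with $h$ has locally bounded absolute expectation and continuous expectation. Fubini's theorem therefore permits repeated differentiation under $E$. ∎

We will constantly use the polynomial maps

$$\eta_w(x)=(x_j-w_jp_j(x))_j,\qquad \varphi_w=\eta_w^{-1},\qquad \eta=\eta_{\mathbf1},\qquad\varphi=\varphi_{\mathbf1}.$$

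The inverse exists by Lemma 5, solving one component at a time. Its coefficients are integer polynomials in $w$, $1/\Delta(w)$ and the rates, and the coefficients of $\varphi$ are nonnegative.

Give the variables positive weights, constant on components, that grow so fast that $r_j$ has weighted degree at most that of $x_j$. Composition with $\eta_w$ then acts invertibly on each finite-dimensional space of polynomials of bounded weighted degree. By Cayley–Hamilton, *a subspace stable under composition with $\varphi_w$ is also stable under composition with $\eta_w$.* The same holds for several models acting componentwise.

## 4 Moments Modulo a Prime

This section shows that a linear relation among the moments of the observations extends to a much larger algebra of polynomials. We use two classical facts.

* The Artin–Hasse series $\mathrm{AH}(z)=\exp\sum_{i\ge0}z^{\ell^i}/\ell^i$ has coefficients in the $\ell$-adic integers $\mathbb Z_\ell$, for every prime $\ell$ [Robert, 2000, Chapter 7].
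* Given a finitely generated field of characteristic zero and finitely many nonzero elements of it, there are infinitely many primes $\ell$ for which the field embeds in $\mathbb Q_\ell$ with those elements becoming units of $\mathbb Z_\ell$ [Cassels, 1976].

In each argument we fix finitely many real numbers, always including the rates and $1/\Delta(\mathbf1)$, and a lower bound on the odd prime $\ell$. An embedding of the field they generate into $\mathbb Q_\ell$ is *admissible* if it sends them into $\mathbb Z_\ell$. By Cassels' theorem, **an element of this field that vanishes modulo $\ell$ under every admissible embedding is zero.**

### 4.1 The basic congruence

Fix an admissible embedding and put $R=\mathbb Z_\ell[x]$. By Lemma 6(a), $E$ gives a linear functional on $\mathbb Q_\ell[x]$ that maps $R$ into $\mathbb Z_\ell$. Thus

$$\mathcal T=\{P\in\mathbb Q_\ell[x]:E[hP]\in\mathbb Z_\ell\text{ for all }h\in R\}$$

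is an $R$-module containing $R$. Write $\xi=(x_1^\ell,\dots,x_m^\ell)$ and

$$\Phi(u;x,y)=u\cdot(x-y)+\sum_jp_j(y)(e^{u_j}-1).$$

**Lemma 7.** *The coefficients of $\exp(\Phi(u;x,\xi)/\ell)$ of total degree less than $\ell$ in $u$ lie in $\mathcal T$.*

*Proof.* By Lemma 6, all coefficients of $\Lambda(\mathbf1+s)$ lie in $\mathcal T$. We have

$$\log\Lambda(\mathbf1+s)=\sum_j\sum_{n\ge1}b_{jn}s_j^n,\qquad b_{jn}=\frac{(-1)^{n-1}x_j}{n}-[n=1]\,p_j(x).$$

The series $U=\prod_j\prod_{\ell\nmid n}\mathrm{AH}(b_{jn}s_j^n)$ is a unit of $R[[s]]$. Hence $\Lambda/U$ also has coefficients in $\mathcal T$. Put $v_j=s_j^\ell$. Below degree $\ell^2$ in $s$,

$$\log(\Lambda/U)=\frac1\ell\sum_j\sum_{1\le n<\ell}\big(\ell\, b_{j,n\ell}-b_{jn}^\ell\big)v_j^n .$$

Every $f\in R$ satisfies $f^\ell\equiv f(\xi)$ modulo $\ell R$. So the expression in parentheses is congruent to $(-1)^{n-1}(x_j-\xi_j)/n+[n=1]\,p_j(\xi)$. Below degree $\ell$ in $v$, it follows that

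$$\Lambda/U=e^{Q(v)}\exp\Big(\frac1\ell\sum_j\big[(x_j-\xi_j)\log(1+v_j)+p_j(\xi)v_j\big]\Big),$$

where $Q\in R[v]$ has no constant term. Multiply by $e^{-Q(v)}$ and substitute $v_j=e^{u_j}-1$. Both operations have integral coefficients below degree $\ell$. ∎

Let $\mathcal I=R\cap\ell\mathcal T$. This is an ideal containing $\ell$, and $E$ vanishes on it modulo $\ell$. The linear terms in Lemma 7 give $x\equiv\eta(\xi)$ modulo $\mathcal I$. Therefore

$$f^\ell\equiv f(\xi)\equiv f\circ\varphi\pmod{\mathcal I}\qquad(f\in R). \tag{2}$$

For one Poisson variable, this is Touchard's congruence [Touchard, 1933]. The higher terms of Lemma 7 say more. For example, with mean 1 and $\ell=3$, the quadratic term predicts $E(x-x^3+1)^2\equiv-3\pmod 9$, and the exact value is 168.

### 4.2 Critical values

For $g\in\mathbb R[x]$, let $X=X_g(\tau;y)\in\mathbb R[y][[\tau]]^m$ be the unique solution of

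$$X_j=y_j-p_j(y)\exp(\tau\,\partial_jg(X)). \tag{3}$$

Its constant term is $\eta(y)$. With $u^*=\tau\nabla g(X)$, the pair $(X,u^*)$ is a stationary point of $\tau g(x)-\Phi(u;x,y)$ as a function of $(x,u)$. Denote the critical value by

$$S_g(\tau;y)=\tau g(X)-\Phi(u^*;X,y).$$

**Lemma 8.** *There is a vector $u\in\tau\,\mathbb R[x,y][[\tau]]^m$ such that $\tau g(x)-S_g(\tau;y)=\Phi(u;x,y)$.*

*Proof.* Put $z=x-X$. By Taylor's formula, the left side is $\Phi(u^*;x,y)+z^\top Hz$, for a matrix $H$ divisible by $\tau$. By (3),

$$\Phi(u^*+\delta;x,y)=\Phi(u^*;x,y)+\delta\cdot z+\delta^\top C(\delta)\delta,$$

where $C(\delta)$ is diagonal with power series entries $p_j(y)e^{u_j^*}(e^{\delta_j}-1-\delta_j)/\delta_j^2$. Taking $\delta=Bz$, it suffices to solve $B=H-B^\top C(Bz)B$. Iteration from $B=0$ converges $\tau$-adically to a solution divisible by $\tau$. ∎

Fix an order $n$. Include the real coefficients of $u$ up to order $\tau^n$ among the fixed numbers, and require $\ell>n$. Substitute $y=\xi$ and apply Lemma 7. Since $\mathcal T$ is an $R$-module,

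$$\exp\big((\tau g(x)-S_g(\tau;\xi))/\ell\big)\ \text{ has coefficients in }\mathcal T\text{ up to order }\tau^n. \tag{4}$$

### 4.3 Closed algebras

Take a finite list of models, with repetitions allowed, and let $\mathcal C$ be the direct product of their polynomial rings. All the operations above act on $\mathcal C$ componentwise. Subalgebras are understood to contain $\mathbb R\cdot1$.

**Definition 9.** A subalgebra $\mathcal P\subseteq\mathcal C$ is *closed* if, for all $f,g\in\mathcal P$, both

$$f(X_g(\tau;x))\qquad\text{and}\qquad f\big(\varphi_{\exp(\tau\nabla g(x))}(x)\big)$$

belong to $\mathcal P[[\tau]]$. Exponentials of vectors are taken coordinatewise.

In particular, a closed algebra is stable under composition with $\varphi$.

**Proposition 10.** *Let $\psi(f)=\sum_ia_iE_{M_i}f_i$ with real $a_i$. Every subalgebra on which $\psi$ vanishes lies in a closed subalgebra on which $\psi$ vanishes.*

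*Proof.* By Zorn's lemma, enlarge the subalgebra to a maximal subalgebra $\mathcal P\subseteq\ker\psi$. An element $c$ then belongs to $\mathcal P$ as soon as $\psi(hc^k)=0$ for all $h\in\mathcal P$ and $k\ge1$.

For $f,h\in\mathcal P$, (2) gives $\psi(h(f\circ\varphi)^k)\equiv\psi(hf^{\ell k})=0$ under every admissible embedding. Hence $f\circ\varphi\in\mathcal P$. By the remark ending Section 3, composition with $\eta$ is a bijection of $\mathcal P$.

Next let $g\in\mathcal P$ and write $S_g(\tau;x)=\sum_{r\ge1}c_r\tau^r$. We show by induction that $c_r\in\mathcal P$. Fix $h\in\mathcal P$ and $k\ge1$, and use (4) with $n=rk$. By the inductive hypothesis, the series

$$G=\exp\Big(\frac1\ell\Big(\tau g-\sum_{i<r}\tau^ic_i^{\,\ell}\Big)\Big)$$

has coefficients in $\mathcal P$, so $\psi(hG)=0$. Factor it as

$$G=\exp\Big(\frac{\tau g-S_g(\tau;\xi)}\ell\Big)\cdot\exp\Big(\sum_{i<r}\tau^i\frac{c_i(\xi)-c_i^{\,\ell}}\ell\Big)\cdot\exp\Big(\frac1\ell\sum_{i\ge r}\tau^ic_i(\xi)\Big).$$

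In each component, the product of the first two factors has constant term 1 and coefficients in $\mathcal T$ up to order $rk$. In the third factor, the coefficients below order $rk$ lie in $\ell^{1-k}R$. Its coefficient of order $rk$ lies in $c_r(\xi)^k/(k!\,\ell^k)+\ell^{1-k}R$. Consequently

$$0=k!\,\ell^k\,[\tau^{rk}]\,\psi(hG)\equiv\psi\big(h\,c_r(\xi)^k\big)\equiv\psi\big(h\,(c_r\circ\varphi)^k\big)\pmod\ell .$$

The last quantity is a real number independent of $\ell$, so it is zero. Thus $c_r\circ\varphi\in\mathcal P$, and hence $c_r\in\mathcal P$.

The coefficients of $S_{g+\epsilon f}$ are polynomials in $\epsilon$ with values in $\mathcal P$. By stationarity, the derivative of $S_{g+\epsilon f}$ at $\epsilon=0$ is $\tau f(X_g)$. This proves that $f(X_g)\in\mathcal P[[\tau]]$.

Finally, substitution of $X_g$ acts on both $\mathcal C[[\tau]]$ and $\mathcal P[[\tau]]$. Modulo $\tau$ it is composition with $\eta$, so it is bijective on both. By (3), its inverse is substitution of $\varphi_{\exp(\tau\nabla g(x))}(x)$. ∎

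## 5 Recovering the Hidden Types

We first show that a closed algebra determines a model up to a translation of its variables. We then use the moments again to remove the translation.

### 5.1 Kinds as derivations

**Lemma 11.** *A subalgebra $\mathcal B\subseteq\mathbb R[x]$ that is stable under every $\partial_j$ equals $\mathbb R[V]$, where $V$ is its space of linear forms.*

*Proof.* Choose linear coordinates $(y,z)$ with $y$ a basis of $V$. Suppose $f\in\mathcal B\setminus\mathbb R[y]$ has least degree. All its first derivatives lie in $\mathbb R[y]$, so $\partial_y\partial_zf=0$ and the derivatives $\partial_zf$ are constant. Then $f=c\cdot z+f_0(y)$ with $c\ne0$. This puts $c\cdot z$ in $V$, a contradiction. ∎

Let $\mathcal P$ be a closed algebra containing, for each $k$, the tuple of $k$th observation polynomials. Suppose its projections to two models $M$ and $M'$ have the same kernel. We allow the two projections to be the same. Their images are then copies of one algebra $\mathcal A$, which we regard as a subalgebra of both $\mathbb R[x]$ and $\mathbb R[x']$.

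Let $F$ be the fraction field of $\mathcal A$. Let $\mathcal B=\mathbb R[V]\subseteq\mathbb R[x]$ and $\mathcal B'=\mathbb R[V']\subseteq\mathbb R[x']$ be the smallest subalgebras that contain $\mathcal A$ and are stable under partial derivatives.

The element $g_0=(\sum_kY_k)\circ\varphi$ lies in $\mathcal A$ and has nonnegative coefficients. Since $\varphi_j=x_j+p_j\circ\varphi$ and every kind has a path to $Y$, every variable occurs in $g_0$. Hence

$$\partial_jg_0(\mathbf1)>0\quad\text{for all }j. \tag{5}$$

**Proposition 12.** *The algebra $\mathcal B$ is algebraic over $F$ and contains every $p_j$. Let $\sigma$ be any embedding of $\mathcal B$ into an algebraic closure of $\mathbb R(x')$ that fixes $\mathcal A$. Then $\sigma\mathcal B=\mathcal B'$, and there is a bijection of kinds under which*

$$\sigma\partial_j=\partial'_j\sigma,\qquad\sigma p_j=p'_j .$$

*Proof.* Call a pair of embeddings of $\mathbb R(x)$ and $\mathbb R(x')$ into a field $K$, agreeing on $F$, an *amalgam*. Given one, regard the $\partial_j$ and $\partial'_i$ as derivations $F\to K$. Let $L$ and $L'$ be their respective spans over $\mathbb Q$. For a $\mathbb Q$-linear map $\alpha:L+L'\to\mathbb R$, write $\varphi_\alpha,\eta_\alpha$ for the maps with $w_j=e^{\alpha(\partial_j)}$, and similarly for $M'$.

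*Step 1: in every amalgam, for $\alpha$ near zero,*

$$f\circ\varphi_\alpha=f\circ\varphi'_\alpha\qquad(f\in\mathcal A). \tag{6}$$

As a subfield of $\mathbb R(x)$, the field $F$ is generated over $\mathbb R$ by finitely many elements of $\mathcal A$. Each nonzero $D$ in the countable set $L+L'$ vanishes on a proper subspace of their real span. So some $g\in\mathcal A$ makes $D\mapsto Dg$ injective.

The series $e^{\tau Dg}$ are then linearly independent over $K$, and they span a copy of the group algebra of $L+L'$. By closedness, $f(\varphi_{\exp(\tau\nabla g)}(x))$ equals its counterpart for $M'$. After clearing powers of $\Delta$ and $\Delta'$, this is an identity in that group algebra. Applying the character $D\mapsto e^{\alpha(D)}$ gives (6).

*Step 2: in every amalgam, $L=L'$.*

Otherwise, by symmetry, some $\mathbb Q$-linear $\chi$ vanishes on $L'$ but not on $L$. Moving $\alpha$ in the direction $\chi$ does not change the right side of (6). Therefore

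$$\sum_j\chi(\partial_j)\,w_j\frac{\partial}{\partial w_j}(f\circ\varphi_w)=0\qquad\text{at }w_j=e^{\alpha(\partial_j)}. \tag{7}$$

By (5), the functional $D\mapsto(Dg_0)(\mathbf1)$ on $L$ is positive on each $\partial_j$. Perturb it to an injective $\mathbb Q$-linear functional with the same property, and extend this to $\alpha_0$ on $L+L'$.

By analytic continuation, (7) holds at $\alpha=-t\alpha_0$ for all $t\ge0$. As $t\to\infty$ we have $w\to0$ and $\partial(f\circ\varphi_w)/\partial w_j\to p_j\partial_jf$. Among the $\partial_j$ with $\chi(\partial_j)\ne0$, let $D$ minimize $\alpha_0$. Multiplying (7) by $e^{t\alpha_0(D)}$ and taking the limit yields

$$\chi(D)\Big(\sum_{j:\,\partial_j=D}p_j\Big)Df=0\qquad(f\in\mathcal A).$$

The $p_j$ are nonzero and have nonnegative coefficients. So $D=0$, contradicting $\chi(D)\neq0$.

*Step 3: $\mathcal B$ is algebraic over $F$, it contains each $p_j$, and the $\partial_j$ are distinct on $F$.*

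Choose an amalgam in which a transcendence basis of $\mathbb R(x)$ over $F$ remains algebraically independent over $\mathbb R(x')$. Then $F_1=\mathbb R(x)\cap\mathbb R(x')$ is algebraic over $F$. Derivations extend uniquely along algebraic extensions in characteristic zero. So the expression of $\partial_j$ as a rational combination of the $\partial'_i$ holds on $F_1$, which gives $\partial_jF_1\subseteq F_1$. Hence $\mathcal B\subseteq F_1$.

For $f\in\mathcal A$, (6) puts $f\circ\varphi_\alpha$ in $F_1\cap\mathbb R[x]$. Since $\mathbb R[V]$ is algebraically closed in $\mathbb R[x]$, we obtain $\mathcal A\circ\varphi_\alpha\subseteq\mathcal B$. The elements of $\mathcal B\circ\varphi_\alpha$ are algebraic over $\mathcal A\circ\varphi_\alpha$, so they too lie in $\mathcal B$. It follows that composition with $\eta_\alpha$ is an automorphism $T_\alpha$ of $\mathcal B$. For $h\in V$,

$$T_\alpha h=h-\sum_je^{\alpha(\partial_j)}(\partial_jh)\,p_j. \tag{8}$$

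Group together the kinds whose derivations agree on $F$, and hence on $\mathcal B$. By (5), none of these derivations vanishes on $V$. The functions $\alpha\mapsto e^{\alpha(D)}$ are linearly independent for distinct $D$, so (8) shows that each class total $\sum_{j\in C}p_j$ lies in $\mathcal B$. So does each $Y_k$. The grouping is therefore a lumping, and its classes are singletons because $M$ is reduced. The same conclusions hold for $M'$.

*Step 4: matching the models.*

Choose an amalgam extending $\sigma$, and identify $\mathcal B$ with its image. The algebra $\mathcal B\cap\mathcal B'$ contains $\mathcal A$ and is algebraic over $F$. By Step 2 it is stable under both sets of derivations. Minimality gives $\mathcal B=\mathcal B'$.

By (6), the automorphism $\gamma_\alpha=T_\alpha(T'_\alpha)^{-1}$ fixes $\mathcal A$. There are finitely many such automorphisms, since $\operatorname{Frac}\mathcal B$ is finite over $F$. By continuity, $\gamma_\alpha$ is a single automorphism $\gamma$ for $\alpha$ near zero.

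For $h\in V$, each $\partial'_ih$ is constant by Step 2. So $h$ is affine in $x'$, and (8) also applies in $M'$. The equation $T_\alpha h=\gamma T'_\alpha h$ reads

$$h-\sum_je^{\alpha(\partial_j)}(\partial_jh)\,p_j=\gamma h-\sum_ie^{\alpha(\partial'_i)}(\partial'_ih)\,\gamma p'_i .$$

The coefficient of the trivial character gives $\gamma h=h$, so $\gamma$ is the identity. The other characters match the $\partial_j$ bijectively with the $\partial'_i$, and they match the corresponding rate polynomials. ∎

### 5.2 Locating the empty world

Proposition 12 does not say that $\sigma$ respects evaluation at $x=0$. For instance, it does not yet distinguish the rate polynomial $x_1x_2$ from $(x_1+1)x_2$. The rest of the proof closes this gap.

*Proof of Theorem 3.* Suppose there is a nontrivial relation, and discard the models with $a_i=0$. By Proposition 10, the relation holds on a closed algebra $\mathcal P$ containing the observations.

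The kernels of the projections of $\mathcal P$ are prime ideals. Choose one, $\mathfrak p$, that is minimal among them, and let $M_1,\dots,M_r$ be the models with that kernel. Each other kernel contains an element outside $\mathfrak p$. Let $c\notin\mathfrak p$ be the product of such elements. On $\mathcal A=\mathcal P/\mathfrak p$ we then have

$$\sum_{i\le r}a_iE_{M_i}(cf)=0\qquad(f\in\mathcal A). \tag{9}$$

Let $\mathcal B=\mathbb R[V]$ be the algebra of Section 5.1 for $M_1$. For $i\le r$, let $\Sigma_i$ be the finite nonempty set of all embeddings in Proposition 12 with $M'=M_i$. Define

$$\Psi(f)=\sum_{i\le r}a_i\sum_{\sigma\in\Sigma_i}E_{M_i}(\sigma f),\qquad J=\{b\in\mathcal B:\Psi(b\mathcal B)=0\}.$$

When working with $\sigma\in\Sigma_i$, we number the kinds of $M_i$ by the associated bijection. Let $e_\sigma:\mathcal B\to\mathbb R$ be the homomorphism $e_\sigma(f)=(\sigma f)(0)$.

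*Step 1: $J\ne0$.*

For each $i$, the sum $\sum_{\sigma\in\Sigma_i}\sigma f$ is the field trace $\operatorname{Tr}f\in F$. After inverting one nonzero element of $\mathcal A$, the finitely many generators of $\mathcal B$ become integral, so $\mathcal B$ becomes a finite module. Inverting also the denominators of the traces of its module generators, we find a nonzero $d\in c\mathcal A$ with $\operatorname{Tr}\mathcal B\subseteq\mathcal A[1/d]$. By (9), each $f\in\mathcal B$ satisfies $\Psi(d^kf)=0$ for all large $k$.

Take an admissible embedding. In each model, composition with $\varphi$ permutes the finite set of polynomials over $\mathbb F_\ell$ of bounded weighted degree. By (2), there are therefore arbitrarily large $k$ for which $d^{\ell^k}\equiv d\pmod{\mathcal I}$ in all the models at once. Thus $\Psi(df)\equiv0\pmod\ell$. It follows that $\Psi(df)=0$, so $d\in J$.

*Step 2: $J$ is stable under composition with $\eta_{\exp(\nabla g)}$ for each $g\in V$.*

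Form a list with two copies of $M_i$ for each $\sigma\in\Sigma_i$, weighted by $a_i$ and $-a_i$. Consider the tuples

$$\big((\sigma f)_\sigma,\ (\sigma\tilde f)_\sigma\big)\qquad\text{with } f,\tilde f\in\mathcal B,\ f-\tilde f\in J .$$

They form a subalgebra on which the weighted expectation, namely $\Psi(f)-\Psi(\tilde f)$, vanishes. It contains the tuples given by $(b,0)$, $(g,g)$ and $(h,h)$, for $b\in J$, $g\in V$ and $h\in\mathcal B$.

Each $\sigma g$ is affine, so $X_{\sigma g}=\eta_w$ with $w=\exp(\tau\nabla g)$. By Taylor's formula and Proposition 12, $\sigma$ commutes with composition with $\eta_w$. Proposition 10 now gives $\Psi(h\cdot(b\circ\eta_w))=0$ as a series in $\tau$. This expression is an entire function of $\tau$, so we may set $\tau=1$.

*Step 3: no $e_\sigma$ vanishes on $J$.*

Work in the target model of $\sigma$, and write $\sigma\mathcal B=\mathbb R[V']$. Let $Z\subseteq\mathbb R^m$ be the real zero set of $\sigma J$. It is invariant under translation by the common kernel $V'^\perp$ of the forms in $V'$. By Step 2, it is also invariant under $\eta_{\exp(\nabla g)}$ for $g\in V'$.

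Suppose $Z$ contains a coordinate subspace $\mathbb R^S$. Let $S'$ be the set of $j$ for which $p_j$ is not identically zero on $\mathbb R^S$. For $y$ in the open positive orthant of $\mathbb R^S$, the set $Z$ contains all the points

$$y-\sum_{j\in S'}e^{\partial_jg}\,p_j(y)\,\mathbf e_j\qquad(g\in V'),$$

where the $\mathbf e_j$ are the coordinate vectors. View the sum as a map from $V'$ to $\mathbb R^m/V'^\perp=(V')^*$. Its derivative at $g=0$ is the bilinear form $\sum_{j\in S'}p_j(y)\,g(\mathbf e_j)h(\mathbf e_j)$. All the weights $p_j(y)$ here are positive, so the derivative maps onto the span of the $\mathbf e_j$ with $j\in S'$.

Therefore $Z$ contains a nonempty open subset of the affine space $y+\mathbb R^{S'}+V'^\perp$. Being algebraic, it contains that whole space. Varying $y$ gives $\mathbb R^{S\cup S'}\subseteq Z$.

If $e_\sigma$ vanished on $J$, we could start this induction with $S=\emptyset$. Every kind occurs with positive probability, so we would reach $Z=\mathbb R^m$. This contradicts Step 1.

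*Step 4: two of the models are isomorphic.*

The differential of $g_0$ at $\mathbf1$ lies in $V$. By (5), a small perturbation of it gives $g\in V$ with all $\partial_jg>0$, such that distinct homomorphisms among the $e_\sigma$ take distinct values on $g$. Let $e$ be the one with the least value. By Step 3, choose $b\in J$ with $e(b)\ne0$.

Put $w_j=\exp(-t\,\partial_jg)$ and

$$\Omega=\exp\Big(-tg-\sum_j(w_j-1)p_j\Big)\in\mathcal B[[t]].$$

Since $\sigma g=e_\sigma(g)+\sum_j(\partial_jg)x_j$, we have $\sigma\Omega=\exp(-t\,e_\sigma(g))\,\Lambda(w)$. Lemma 6(b) gives

$$0=\Psi(b\Omega)=\sum_{i\le r}\sum_{\sigma\in\Sigma_i}a_i\exp(-t\,e_\sigma(g))\,E_{M_i,w}(\sigma b).$$

By Lemma 6(a), the right side is analytic on $[0,\infty)$, so it vanishes there. Multiply by $\exp(t\,e(g))$ and let $t\to\infty$. Then $w\to0$ and $E_{M_i,w}(\sigma b)\to e_\sigma(b)$, so

$$\sum_{i\le r}a_i\,\#\{\sigma\in\Sigma_i:e_\sigma=e\}=0 .$$

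At least one term is nonzero, so at least two are. Hence there are $i\ne i'$, $\sigma\in\Sigma_i$ and $\sigma'\in\Sigma_{i'}$ with $e_\sigma=e_{\sigma'}=e$. For every $f\in\mathcal B$, Taylor's formula shows that $\sigma f$ and $\sigma'f$ are both the polynomial $\sum_ke(\partial^kf)\,x^k/k!$. Taking $f=p_j$ and $f=Y_k$ shows that $M_i$ and $M_{i'}$ are isomorphic, a contradiction. ∎

## 6 Equivalence and Learning

### 6.1 Deciding equivalence

**Theorem 13.** *Consider Poisson models that observe counts and have rational rates, given as lists of number statements for kinds. Deciding whether two such models give the same law of the observation is polynomial-time equivalent to graph isomorphism.*

*Proof.* Delete the kinds violating conditions 1 and 2 of Definition 2, by forward and backward reachability. To find the coarsest lumping, start by grouping the kinds according to $\partial_iY$. Then repeatedly separate $i$ from $j$ if $\partial_i-\partial_j$ fails to kill the total rate polynomial of some current class.

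By induction, every lumping refines every stage of this procedure, and the final stage is a lumping. Its quotient is reduced, because a lumping of the quotient would pull back to a coarser lumping. All this takes polynomial time.

By Corollary 4(a), it remains to test isomorphism of the reduced models. Encode each as a coloured directed graph with vertices for kinds, monomials and origin slots, using colours for rates and observations. This is an instance of graph isomorphism.

Conversely, the model of Example 3 is reduced, since the derivatives $2x_i+\sum_{j:\{i,j\}\in G}x_j$ are distinct. Two such models are isomorphic exactly when their graphs are. ∎

### 6.2 Learning types

The *skeleton* of a model that observes counts consists of its kinds, its observation polynomials and the monomials present in each $p_j$.

**Theorem 14.** *There is an algorithm with the following property. Let $M$ be any reduced Poisson model that observes counts. Give the algorithm $n$ independent samples of $Y(N)$ and no bound on the size of $M$. Almost surely, for all large $n$, its output has the skeleton of $M$ and rates within $O(n^{-c})$ of those of $M$, up to renaming kinds. Here $c>0$ depends on $M$.*

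*Proof.* There are countably many skeletons. For each, Lemmas 5 and 6 show that the positive rate vectors giving reduced models of finite expected size form an open semialgebraic set. Using the decidability of real arithmetic, enumerate all closed rational boxes $Q_1,Q_2,\dots$ contained in these sets.

Within a box, couple the worlds for two rate vectors between those for their coordinatewise minimum and maximum. The total variation distance is at most the difference of the expected sizes of the two outer worlds. By Lemma 6(a), the law of $Y(N)$ is therefore Lipschitz on the box, with a computable constant. At a rational point it can be approximated by enumerating small worlds and using Markov's inequality.

Measure distance between laws by the largest difference of point masses, and let $\epsilon=n^{-1/3}$. For each box, a grid search either finds a model within $2\epsilon$ of the empirical law or certifies that none is within $\epsilon$. Output the first model found in $Q_1,\dots,Q_n$, or an arbitrary model if there is none.

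By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, the empirical law is almost surely eventually within $\epsilon$ of the true law. Let $Q_i$ be the first box containing a copy of $M$. By Theorem 3 and compactness, the earlier boxes stay a positive distance from the true law. So the output eventually lies in $Q_i$, and its law is within $3\epsilon$ of the truth.

On $Q_i$, each moment is a rational function without poles. By Theorem 3 and Hilbert's basis theorem, agreement with $M$ on finitely many moments cuts out exactly the copies of $M$ in $Q_i$. Truncating at height $T$ bounds the error in a moment of degree $k$ by $O(T^{k+\nu}\epsilon+T^{-k-\nu})$, which is $O(\epsilon^{1/2})$ for a suitable $T$.

Łojasiewicz's inequality states that, on a compact semialgebraic set, the distance to the nonempty zero set of a continuous semialgebraic function is at most a constant times a positive power of its absolute value [Bochnak et al., 1998]. Apply it to the sum of the squared errors in these finitely many moments. ∎

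## 7 Related Work

The language, the symbol graph and the goal of learning new types are due to Milch et al. [2007]. Kemp et al. [2006] and Kok and Domingos [2007] invent latent classes and predicates for a given collection of objects. In our setting the objects are hidden too.

Yakowitz and Spragins [1968] showed that identifiability of finite mixtures amounts to linear independence of the component laws. That is the step from Theorem 3 to Corollary 4(b). Allman et al. [2009] obtain generic identifiability of latent structure from several conditionally independent observations.

The closest statistical results concern causal models for counts. Park and Raskutti [2015], Qiao et al. [2024] and Gao et al. [2026] study the identifiability of graphs among observed count variables. Jin and Huang [2025] discover hidden components of linear Hawkes processes from several observed time series, under path and rank-faithfulness conditions. Theorem 3 permits nonlinear interactions among hidden counts, needs only one observed number, and has no faithfulness assumption.

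In a similar spirit, Sós asked whether the edge-count distributions of samples of all sizes determine a graphon; see Cooley et al. [2021]. There the sample size is known and varies, whereas we have one distribution and hidden population sizes. Fefferman [1994] recovers a generic neural network from its entire input–output map.

Our lumpings and the refinement procedure are the counterparts of those of Cardelli et al. [2017] for polynomial differential equations. What is new is that they account for every equality of observed laws between Poisson models, once absent and irrelevant kinds are deleted. Chen et al. [2022] decide equivalence for probabilistic programs with rational generating functions, a class that does not contain our examples.

Several ingredients of the proof are classical. Lemma 6(b) is a likelihood-ratio identity of Wald's kind. Lemma 7 refines Touchard's congruence by a standard Artin–Hasse factorization, and Lemma 8 is a formal Morse-lemma argument. The idea of using a large prime as a semiclassical parameter appears in work on the Weyl algebra by Tsuchimoto [2005] and Belov-Kanel and Kontsevich [2007]. We know of no earlier use of it for statistical identifiability.

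## 8 Conclusions and Future Work

For Poisson models with finite attributes and finite expected size, discovering hidden types is a well-posed problem. Every hidden kind that survives reduction, and every tuple of kinds that generates it, can be recovered from the distribution of a single count.

Some restrictions on the language are necessary. If each aircraft produces an echo with probability $a$, and each echo produces a blip with probability $b$, then the blips depend only on $ab$. So Bernoulli number statements can hide a type. Infinite attribute ranges can also hide one, since a collection of featureless children can be replaced by an integer attribute of their parent.

We do not know whether the theorem extends to rates that test whether two objects share an origin. That extension would cover joins of hidden relations. We also have no useful bounds on the number of moments, samples or computation steps needed for learning. It remains to find out which richer observations make the recovery efficient.
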